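# Obvious-MCSA: Obviously Truthful Double Multi-Channel Spectrum Auctions with Order-Optimal Efficiency Loss in Thick Cellular Markets

Claude

*Autonomous unpublished manuscript*

*Abstract*—We design a randomized double multi-channel spectrum auction with spatial reuse, called Obvious-MCSA. Each trader privately holds decreasing marginal values, or increasing marginal costs, for at most $D$ identical channels. On every conflict graph and for every outcome of its random choices, the auction is individually rational, exactly budget balanced and obviously strategy-proof. In particular, no coalition can make all its members strictly better off without side payments. Suppose that interference is determined by $Z$ cells, each of which receives at least $k$ channels in a fractional optimum. Then the auction loses an expected fraction $O(\sqrt{D\ln(2Z)/k})$ of the optimal gains from trade, with no prior and no bound on the values. For all $D\ge2$ and $Z\ge1$, and arbitrarily large $k$, we prove a matching lower bound for obviously strategy-proof, individually rational auctions that never pay buyers. For bounded values we also give an additive guarantee that needs no assumption on $k$.

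## I. INTRODUCTION

A double spectrum auction lets owners lease idle channels to new users. A trader may want several channels, and buyers who do not interfere can share one. Chen, Huang and Huang [1] proposed True-MCSA for this market. Their main result states that it is truthful, individually rational and ex-post budget balanced, when each trader has a single per-channel value and sellers report their quantities honestly.

That result gives no efficiency guarantee. For example, True-MCSA trades nothing when all buyers conflict, because it discards groups of size one. It also covers only deviations by one trader, and [1] asks how to resist collusion and what this costs in efficiency.

Later work gives partial answers. Without reuse, MUDA [4] is truthful for multi-unit traders and loses a fraction $O(D\sqrt{\ln k/k})$ of the gains from trade. Here $D$ bounds the units per trader and $k$ is the efficient volume. Its incentive guarantee is again individual. The collusion-resistant double auctions of [7]–[9] require single-unit traders.

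We use obvious strategy-proofness [6], which implies both truthfulness and weak group strategy-proofness. The paper makes the following contributions.

(1) We strengthen the economic properties of [1]. Obvious-MCSA is obviously strategy-proof, individually rational and exactly budget balanced on every conflict graph. It allows arbitrary decreasing marginal values and private quantities on both sides (Theorems 1–3).

(2) In cellular markets, we bound the relative efficiency loss by $O(\sqrt{D\ln(2Z)/k})$, whatever the conflicts among the $Z$ cells (Theorem 4). For one cell this is $O(\sqrt{D/k})$, which improves the bound of [4] under a stronger incentive requirement.

(3) For $D\ge 2$, we prove that this order is optimal jointly in $D$, $Z$ and large $k$, among obviously strategy-proof, individually rational auctions that never pay buyers (Theorem 6). The hard instances use the bid format of [1].

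(4) For bounded values, we prove an additive bound (Theorem 5). It gives vanishing loss per buyer when buyers are placed uniformly in a square, as in the simulations of [1], with fixed $D$, a fixed protection distance and at most proportionally many sellers (Corollary 1).

Section II gives the model. Section III presents the auction and its economic properties. Section IV proves the efficiency bounds. Section V discusses related work, and Section VI concludes.

## II. PRELIMINARIES

### A. Problem Model

There are $M$ sellers, $N$ buyers and a public conflict graph on the buyers. Channels are identical, and conflicting buyers cannot share a channel.

Each trader $i$ has a private list $v_{i,1}\ge v_{i,2}\ge\cdots$ of at most $D$ numbers, where $D$ is public. We call the entries *units*.

- For a buyer, they are positive marginal values. Further channels are worth nothing.
- For a seller, they are the negatives of its nonnegative marginal costs. Selling more has infinite cost.

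A trader that trades $a$ units and pays $t$ has utility $v_{i,1}+\dots+v_{i,a}-t$. A bid $(b,d)$ of [1] is a constant list of length $d$. As in [1], the *auction efficiency* is the total value of the traded units, that is, the gains from trade. Let $\mathrm{OPT}$ be its maximum over conflict-free allocations.

The auction takes as input any bid-independent partition of the buyers into *cells* $1,\dots,Z$. Two cells are *adjacent* if a buyer of one conflicts with a buyer of the other. The cells and the set of sellers, numbered $0$, are the *categories*. Write $z(u)$ for the category of unit $u$. A *pattern* $P$ consists of category $0$ and a possibly empty set of pairwise non-adjacent cells.

Our benchmark is

$$W=\max\Big\{\sum_u v_ux_u:\ \sum_{u:z(u)=z}x_u=\sum_{P\ni z}\lambda_P\ \ \forall z,\quad 0\le x\le1,\ \lambda\ge0\Big\}.\tag{1}$$

The market is *cellular* if two buyers conflict exactly when their cells are equal or adjacent. In that case every conflict-free allocation gives a solution of (1), so $W\ge\mathrm{OPT}$.

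Write $y_z=\sum_{P\ni z}\lambda_P$. Fix an optimal solution $(x^*,\lambda^*)$, and call $k=\min_z y_z^*$ the *thickness* of the market. The auction does not know $k$.

A price vector $p=(p_0,\dots,p_Z)$ is *admissible* if $p_z\ge0$ for $z\ge1$ and $\sum_{z\in P}p_z\le0$ for every pattern. Here $-p_0$ is what a seller receives per channel. A pattern is *tight* if its prices sum to zero. Put

$$\Phi(p)=\sum_u (v_u-p_{z(u)})_+ .$$

Linear programming duality gives

$$W=\min\{\Phi(p):p\text{ admissible}\}.\tag{2}$$

The restriction $p_z\ge0$ costs nothing. Raising negative cell prices to zero does not increase $\Phi$, and it preserves the constraints because deleting cells from a pattern gives a pattern.

Fix a minimizer $p^*$. By complementary slackness, $\lambda^*$ uses only tight patterns, and within each category $z$,

$$\#\{u:v_u>p_z^*\}\le y_z^*\le\#\{u:v_u\ge p_z^*\}.\tag{3}$$

These facts also hold for any subset $R$ of the traders. We write $\Phi_R$ for the sum restricted to $R$.

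### B. Design Goals

An auction is a probability distribution over finite deterministic games, each with a designated truthful strategy for every list. We require the following properties of each of these games.

(1) *Obvious strategy-proofness (OSP)* [6]. Consider a move of trader $i$ that can be reached while $i$ plays truthfully. The worst utility that $i$ can get by continuing truthfully is at least the best utility that it can get by taking another action there.

(2) *Weak group strategy-proofness.* Whatever the other traders do, no joint deviation from truthful play strictly raises the utility of every member of a coalition.

(3) *Individual rationality.* A truthful trader has nonnegative utility.

(4) *Exact budget balance.* The buyers pay in total what the sellers receive.

Property (2) is required for each outcome of the random choices. It does not cover side payments, or coalitions that compare expected utilities.

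## III. OBVIOUS-MCSA: CONCEPT AND DESIGN

### A. Concept

**(1) One-Way Information Flow.** Traders are split at random into batches that double in expected size. Each batch is priced using only earlier batches, so the first member of a coalition to deviate cannot improve its own price. Doubling and learning dual prices come from online allocation [11], [12].

**(2) Tight Patterns.** A channel is traded only when its users' prices add up to the seller's price. Thus every trade balances the budget. Excess demand or supply is rationed by random queues, as in Lottery-MUDA [4].

**(3) Balanced Plans.** By (2), every admissible price vector offers total surplus at least $W$. We therefore need not estimate $p^*$. It is enough to find admissible prices at which little rationing occurs.

### B. Design

A *plan* consists of admissible prices $p$, weights $\lambda\ge0$ on tight patterns, and a tie-breaking cutoff for each category. The $a$-th unit of trader $i$ has label $(i,a)$. It is *willing* if its value exceeds its price, or if the two are equal and its label is lexicographically at most the cutoff.

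Sort the units of each category by decreasing value and then by increasing label. Under any plan, the willing units form a prefix of this order, and also a prefix of each trader's list. Let $n_z^R$ count the willing units of category $z$ owned by the set $R$. Put $L=3+\ln Z$.

**Step I: Batch Formation**

Each trader independently joins batch $j\ge1$ with probability $2^{-j}$. The nonempty batches pass through Steps II–IV in decreasing order of $j$. For the current batch $B$, the *sample* $S$ is the union of the earlier batches.

**Step II: Planning**

The auctioneer computes a plan from the lists reported by $S$ and announces it. We consider two rules, with all choices resolved in a fixed way.

*1) Min-Imbalance (MIMB) planning.* Choose a plan whose score

$$\sigma=\max_z\ \max\Big\{\frac{|n_z^S-y_z|}{y_z},\ \sqrt{\frac{LD}{y_z}}\Big\}\tag{4}$$

is at most twice the infimum over all plans. The score is infinite if some $y_z=0$. The infimum is finite, since $p=0$ makes every pattern tight. It is positive, since the first term tends to $1$ as $y_z\to\infty$.

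*2) Sample-Optimal (SOPT) planning.* This rule assumes that buyers' marginal values are at most $1$. Let $r$ be the largest number of cells in a pattern. Take optimal solutions $\lambda$ and $p$ of (1) and (2) for $S$, with $p_z\le1$ for all cells and $p_0\ge-r$. Truncating an optimal price vector to these bounds keeps it admissible and optimal. By (3), we can choose the cutoffs so that $n_z^S=\lceil y_z\rceil$.

**Step III: Winner Determination and Pricing**

The members of $B$ in each category form a uniformly random queue. The patterns of positive weight are initially *live*. While a live pattern exists, repeat the following.

1. Draw a live pattern $P$ with probability proportional to $\lambda_P$.
2. For each $z\in P$, ask the head of queue $z$ to accept one more unit at price $p_z$. An acceptance stands until it is used. A trader that declines leaves the queue for good, and the next trader is asked.
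3. If every queue of $P$ yields an acceptance, the accepting buyers share one channel of the accepting seller, and each of these traders pays its price. Otherwise $P$ ceases to be live.

**Step IV: Reporting**

The trades of $B$ are now final. Its members report their lists for use in later batches.

The truthful strategy accepts exactly the willing units and reports the true list. In the *sealed-bid version*, each trader submits a list at the start, and the auctioneer plays the corresponding strategy on its behalf.

**An Example:** Cells $1,2,3$ form a path and $p=(-6,2,6,4)$. The tight patterns are $\{0,1,3\}$ and $\{0,2\}$. The batch has one seller with costs $3,5,7$, and one buyer per cell, with lists $(5,3)$, $(9)$ and $(7,1)$. The first pattern succeeds once, with payments $2+4=6$. The second succeeds once, with payment $6$. The efficiency is $5+7+9-3-5=13$.

### C. Proof of Auction Properties

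The results of this subsection hold for every conflict graph, partition and planning rule.

**1) Proof of Budget Balance:**

**Theorem 1:** The allocation is conflict-free and exactly budget balanced, whatever the traders do.

**Proof:** The users of a channel lie in distinct, non-adjacent cells. The payments for that channel sum to $\sum_{z\in P}p_z=0$. □

**2) Proof of Individual Rationality:**

**Theorem 2:** Obvious-MCSA is individually rational.

**Proof:** A truthful trader trades only willing units, and each contributes $v_u-p_{z(u)}\ge0$. □

**3) Proof of Truthfulness and Collusion Resistance:**

**Theorem 3:** Obvious-MCSA is OSP. Both it and its sealed-bid version are weakly group strategy-proof, and hence truthful.

**Proof:** Fix the random choices. The price $p_z$ of trader $i$ is set before its first move, and its report in Step IV does not affect its utility. Consider a question in Step III, when $i$ has traded $a$ units and has utility $U$.

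Suppose that the truthful answer is to accept. Declining gives exactly $U$. Truthful play gives at least $U$, since it adds only willing units.

Suppose that the truthful answer is to decline, which gives exactly $U$. Either the list is exhausted or $v_{i,a+1}\le p_z$. Lists are nonincreasing and buyers' prices are nonnegative, so every further trade contributes at most zero. This proves OSP.

For coalitions we use the argument of [6]. Compare the play in which a coalition is truthful with the play in which it deviates. If they differ, the first difference is a move of a member. By OSP, that member does not gain. A deviation in the sealed-bid version is a special case. □

## IV. EFFICIENCY RESULTS

From now on traders are truthful, and $\mathrm{ALG}$ is the efficiency obtained. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### A. Sampling and Rationing

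Write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Let $Y_t$ be either a centered Poisson process or the partial sums of independent centered variables bounded by $1$. Let $s$ be its final variance. Bernstein's inequality in moment form [19, Ch. 2] and Doob's maximal inequality give

$$\big\|\sup_t|Y_t|\big\|_L\le C(\sqrt{Ls}+L),\qquad \big\|\sup_t|Y_t|\big\|_2\le2\sqrt s.\tag{5}$$

Taking a maximum over the categories increases a common bound on $\|\cdot\|_L$ by a factor of at most $(Z+1)^{1/L}\le e$.

**Lemma 1:** Let $R$ contain each trader independently with probability $\alpha$. Let $X_z^R(t)$ be the number of units owned by $R$ among the first $t$ units of category $z$, minus $\alpha t$. Then

$$\mathbb E\max_{t\le m}|X_z^R(t)|\le2\sqrt{\alpha Dm}.$$

Moreover, if $k>0$ and $\varepsilon=\sqrt{LD/(\alpha k)}\le1$, then

$$\Delta(R)=\max_{z,t}\frac{|X_z^R(t)|}{\alpha(t+k)}\quad\text{satisfies}\quad\|\Delta(R)\|_L\le C\varepsilon .$$

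**Proof:** Split the first $m$ units into $D$ classes by their position in their owner's list. Let the class sizes be $m_1,\dots,m_D$. The units of one class have distinct owners, so (5) applies to class $a$ with $s\le\alpha m_a$. Since $\sum_a\sqrt{m_a}\le\sqrt{Dm}$, we obtain the first claim, and also

$$\big\|\max_{t\le m}|X_z^R(t)|\big\|_L\le C(\sqrt{L\alpha Dm}+LD).$$

Thus the range $2^jk\le t+k<2^{j+1}k$ contributes at most $C(2^{-j/2}\varepsilon+2^{-j}\varepsilon^2)$ to the norm of the weighted maximum. Sum over $j\ge0$ and take the maximum over $z$. □

We describe Step III using independent Poisson clocks of rates $\lambda_P$. A ring of clock $P$ produces a trade if every category of $P$ has an untraded willing unit, and *fails* otherwise. This gives the same distribution of trades. Let $\Pi_z(t)$ count the rings up to time $t$ whose patterns contain $z$. It is a Poisson process of rate $y_z$.

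**Lemma 2:** Fix a batch $B$, a plan and $0<\delta\le1/4$. Suppose that $|n_z^B-y_z|\le\delta y_z$ and $LD\le\delta^2y_z$ for all $z$. Then each willing unit of $B$ trades with probability at least $1-C\delta$.

**Proof:** Let $\Lambda=\max_z\sup_{t\le1}|\Pi_z(t)-ty_z|/y_z$. By (5), $\mathbb E\Lambda\le C\delta$.

Put $t=1-\delta-\Lambda$. If $t\ge0$, then $\Pi_z(t)\le(1-\delta)y_z\le n_z^B$ for all $z$, so no ring fails up to time $t$. Also $\Pi_z(t)\ge(t-\Lambda)y_z$. Hence the number $e_z$ of willing units left untraded satisfies

$$e_z\le2(\delta+\Lambda)y_z .$$

This inequality is trivial if $t<0$. Note that $e_z$ does not depend on the queue orders.

Fix the clocks and a trader $i\in B$ in category $z$. The other traders in its queue hold $m\ge(1-\delta)y_z-D\ge y_z/2$ willing units. All willing units of $i$ trade if at least $e_z$ willing units stand behind it.

Generate the queue from independent uniform positions in $[0,1]$. Let $s$ be the length of the interval behind $i$. Given $s$, the number of willing units behind $i$ is a sum of independent variables in $[0,D]$ with mean $sm$. For $s\ge2e_z/m$, the Chernoff bound shows that it is below $e_z$ with probability at most $\exp(-sm/(8D))$. Integrating over $s$, trader $i$ is rationed with probability at most

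$$\frac{2e_z+8D}{m}\le8(\delta+\Lambda)+\frac{16D}{y_z}.$$

The expectation of this bound is at most $C\delta$. □

### B. Auction Efficiency

**Theorem 4:** With MIMB planning, every market of thickness $k>0$ satisfies

$$\mathbb E[\mathrm{ALG}]\ge\Big(1-C\sqrt{\frac{D\ln(2Z)}{k}}\Big)W .$$

In a cellular market the same bound holds with $\mathrm{OPT}$ in place of $W$.

**Proof:** Consider batch $j$, which may be empty. Put $\alpha=2^{-j}$ and $\varepsilon=\sqrt{LD/(\alpha k)}$. Each of $B$ and $S$ contains every trader independently with probability $\alpha$.

Let $\mathrm{ALG}_j$ be the efficiency of the batch. By tightness, it is the sum of $v_u-p_{z(u)}\ge0$ over the traded units. We claim that

$$\mathbb E[\mathrm{ALG}_j]\ge\alpha(1-C\varepsilon)W.\tag{6}$$

This is trivial for $\varepsilon>1$, so assume $\varepsilon\le1$. Define

$$\Gamma=\varepsilon+\Delta(S)+\Delta(B),\qquad\kappa=\Gamma^3/\varepsilon^2\ge\Gamma .$$

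For parts (a)–(c), fix $S$ and $B$ with $\kappa\le1/324$.

*(a) Some plan has a small score.* Take prices $p^*$ and weights $\alpha\lambda^*$. By (3), choose cutoffs that make exactly $\lceil y_z^*\rceil$ units of the whole category $z$ willing. Call this the *reference plan*, and denote its counts by $\bar n_z^R$. Since $y_z^*\ge k\ge1$ and $1/k\le\varepsilon$, for $R\in\{S,B\}$ we have

$$|\bar n_z^R-\alpha y_z^*|\le\alpha+\alpha\Delta(R)(\lceil y_z^*\rceil+k)\le3\Gamma\alpha y_z^*.\tag{7}$$

Also $\sqrt{LD/(\alpha y_z^*)}\le\varepsilon$. So the reference plan has score at most $3\Gamma$, and the chosen plan has score at most $6\Gamma$.

*(b) The chosen plan is balanced on $B$.* Its score gives

$$n_z^S\le\tfrac32y_z,\qquad \alpha k=LD/\varepsilon^2\le36(\Gamma/\varepsilon)^2y_z .$$

Let $t$ be its number of willing units in the whole category $z$. We have $\alpha t\le n_z^S+\Gamma\alpha(t+k)$, and therefore

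$$\alpha(t+k)\le2(n_z^S+\alpha k)\le75(\Gamma/\varepsilon)^2y_z .$$

Consequently $|n_z^B-n_z^S|\le\Gamma\alpha(t+k)\le75\kappa y_z$. Lemma 2 now applies with $\delta=81\kappa$, and yields

$$\mathbb E[\mathrm{ALG}_j\mid S,B]\ge(1-C\kappa)_+\,\Phi_B(p).$$

*(c) The chosen prices offer enough surplus.* We construct a solution of (1) for $B$. Use the weights $(1-3\Gamma)\alpha\lambda^*$. Give each unit of $B$ that is willing under the reference plan the fraction

$$x_u=(1-3\Gamma)\alpha y^*_{z(u)}/\bar n^B_{z(u)},$$

and give the other units zero. By (7), these fractions lie in $[1-6\Gamma,1]$. The patterns used are tight for $p^*$, so the solution has value

$$\sum_u(v_u-p^*_{z(u)})x_u\ge(1-6\Gamma)\Phi_B(p^*).$$

By (2) for $B$, this value is at most $\Phi_B(p)$. Together with (b), we get

$$\mathbb E[\mathrm{ALG}_j\mid S,B]\ge(1-C\kappa)\Phi_B(p^*).\tag{8}$$

Taking $C\ge324$ makes (8) true for all $S$ and $B$.

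*(d) Averaging.* Let $\phi_i\ge0$ be the contribution of trader $i$ to $\Phi(p^*)=W$. Conditioning on $i\in B$ affects only the membership of $i$. Changing that membership changes each of $\Delta(S)$ and $\Delta(B)$ by at most $D/(\alpha k)\le\varepsilon$. Since $L\ge3$, Lemma 1 gives $\mathbb E[\kappa\mid i\in B]\le C\varepsilon$. Hence

$$\mathbb E[\mathrm{ALG}_j]\ge\sum_i\alpha\phi_i\big(1-C\,\mathbb E[\kappa\mid i\in B]\big)\ge\alpha(1-C\varepsilon)W,$$

which is (6).

Finally, sum (6) over $j\ge1$. The total relative loss is at most $C\sqrt{LD/k}\sum_j2^{-j/2}$, and $L\le C\ln(2Z)$. The cellular statement follows from $W\ge\mathrm{OPT}$ and $\mathrm{ALG}\ge0$. □

### C. Impact of Buyer Distribution

Theorem 4 says nothing when some cell has little efficient trade. SOPT planning covers this case for bounded values.

**Theorem 5:** If buyers' marginal values are at most $1$, then SOPT planning gives

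$$\mathbb E[\mathrm{ALG}]\ge W-50\,rD\sqrt{(Z+1)(M+N)} .$$

**Proof:** Fix a batch with rate $\alpha=2^{-j}$. Let category $z$ have $N_z$ traders, and put $a_z=D\sqrt{\alpha N_z}$. Lemma 1 gives $\mathbb E\max_t|X_z^R(t)|\le2a_z$ for $R\in\{S,B\}$. Thus $\mathbb E|n_z^B-n_z^S|\le4a_z$.

Both $|n_z^S-y_z|$ and $\mathbb E[\,|\Pi_z(1)-y_z|\mid S]$ are at most $\sqrt{n_z^S}$, whose expectation is at most $a_z$. Therefore

$$F=\sum_z|n_z^B-\Pi_z(1)|\quad\text{satisfies}\quad\mathbb EF\le6\sum_za_z .$$

Charge each failed ring up to time $1$ to an exhausted category of its pattern. Category $z$ is charged at most $(\Pi_z(1)-n_z^B)_+$ times, so at most $F$ of these rings fail. The number of untraded willing units in category $z$ is at most $|n_z^B-\Pi_z(1)|$ plus the number of these failed rings that contain $z$.

A willing buyer unit has surplus at most $1$, and a willing seller unit has surplus at most $r$. It follows that $\mathrm{ALG}_j\ge\Phi_B(p)-3rF$.

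The contribution of category $z$ to $\Phi_B(p)$ is the integral, over $s\ge p_z$, of the number of its units in $B$ with value above $s$. The integrand, and its counterpart for the whole market, vanish outside an interval of length $r$. Using $\Phi(p)\ge W$, we get

$$\Phi_B(p)\ge\alpha W-r\sum_z\max_t|X_z^B(t)| .$$

Hence $\mathbb E[\mathrm{ALG}_j]\ge\alpha W-20r\sum_za_z$. Sum over $j$, using $\sum_j2^{-j/2}<5/2$ and the Cauchy–Schwarz inequality. □

The next result compares with the true optimum on a conflict graph that need not be cellular.

**Corollary 1:** Fix $D$ and $\rho>0$, and let $M=O(N)$. Place the buyers independently and uniformly in $[0,1]^2$, and let two buyers conflict when their distance is at most $\rho$. Use SOPT planning, with the grid squares of side $2^{-J}$ as cells, where $J=\lfloor\frac14\log_2N\rfloor$. With probability tending to $1$, the placement satisfies

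$$\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}-o(N)$$

uniformly over all lists with buyers' marginal values at most $1$.

**Proof:** We have $Z\le\sqrt N$, and $r=O(1)$ by packing. Theorem 5 bounds the loss against $W$ by $O(N^{3/4})$. It remains to show that $W\ge\mathrm{OPT}-o(N)$.

By the Chernoff bound, we may assume that every cell has at most $2N4^{-J}$ buyers. Fix an optimal allocation, and call each traded buyer unit a *use*. For $j\le J$, define $f_j$ on each grid square of side $2^{-j}$ as $4^j/N$ times its number of uses. Put $f_j=0$ outside $[0,1]^2$.

On $[0,1]^2$ these functions form a martingale bounded by $2D$, so their increments are orthogonal. For a fixed large integer $s$, there is therefore some $j\le J-s$ with

$$\|f_{j+s}-f_j\|_1\le2D/\sqrt{\lfloor J/s\rfloor}=o(1).$$

Put $\eta=2^{-j-s}$ and $\gamma=12\eta/\rho\le1$. Move each use to a uniform point of its grid square of side $\eta$, and then multiply its position by $1+\gamma$. Two uses of one channel end at distance greater than

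$$(1+\gamma)(\rho-2\sqrt2\eta)>\rho+2\sqrt2\eta .$$

So the $\eta$-squares that now contain them are more than $\rho$ apart.

The expected density of the moved uses is $N\,Tf_{j+s}$, where $Tf(x)=(1+\gamma)^{-2}f(x/(1+\gamma))$. The map $T$ preserves $L^1$ distances. It moves points by $O(\gamma)$, so $\|Tf_j-f_j\|_1=O(\gamma2^j)=O(2^{-s})$. Thus

$$\|Tf_{j+s}-f_{j+s}\|_1\le o(1)+O(2^{-s}).$$

Let an $\eta$-square $Q$ contain $m_Q$ original uses and, in expectation, $m_Q'$ moved uses. Keep each moved use in $Q$ with probability $\min(1,m_Q/m_Q')$. Assign each kept use to a uniformly random one of the $m_Q$ originally traded units in $Q$.

Every sold channel now serves a pattern, and every unit is assigned at most once in expectation. Taking expectations gives a solution of (1) with the same sellers' costs. Its value is at least

$$\mathrm{OPT}-\sum_Q(m_Q-m_Q')_+\ge\mathrm{OPT}-N\big(o(1)+O(2^{-s})\big).$$

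Let $N\to\infty$ and then $s\to\infty$. □

### D. A Matching Lower Bound

**Theorem 6:** For all $D\ge2$ and $Z\ge1$, there are arbitrarily large $k$ for which the following holds. Every OSP, individually rational auction in which buyers' payments are nonnegative has

$$\mathbb E[\mathrm{ALG}]\le\Big(1-c\sqrt{\frac{D\ln(2Z)}{k}}\Big)\mathrm{OPT}$$

on some cellular market with $Z$ cells, thickness $k$ and $\mathrm{OPT}=W>0$. All lists in this market are constant, as in [1]. Budget balance is not assumed.

The idea is that an OSP auction must commit to a buyer's treatment before learning its demand. Frequent cheap offers admit inefficient buyers. Rare cheap offers leave some cell short of buyers, which wastes channels in all the cells.

**The instances.** Put

$$h=\lfloor D/2\rfloor,\quad\beta=10^{-4},\quad b=1+2/\beta,\quad V=bZ+h,\quad\ell_0=\beta^{-2},\quad\ell=\ell_0+\ln Z .$$

Each cell is a clique of $n$ buyers, and distinct cells do not conflict. We let $n\to\infty$ through multiples of $1/\beta$, with $D$ and $Z$ fixed. Put $g=\sqrt{n\ell}$.

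Let $\mathcal D$ consist of $2h$ and the powers of two below it, including $1$. For $d\in\mathcal D$, put $\xi_d=\frac12\sqrt{h/d}$. Buyers draw their types independently as follows.

| Type | Per-channel value | Quantity | Probability |
|---|---|---|---|
| low | $V+1$ | $h$ | $2g/n$ |
| probe $d\in\mathcal D$ | $V+b-\xi_d$ | $d$ | $\beta(g/n)\sqrt{h/d}$ |
| regular (two types) | $V+b$ | $h$ or $2h$ | half of the remainder each |

Let $h\mu$ be the expected total demand of the regular buyers of a cell. The sellers hold $h$ channels each, at per-channel cost $ZV$. Their total supply is $k=h\lfloor\mu-10\sqrt n\rfloor$. For large $n$ we have $nh\le k\le2nh$.

Call a channel received by a buyer *useful* if it is within the buyer's quantity. Fix a deterministic game satisfying the hypotheses of the theorem.

**Lemma 3:** Fix which buyers are probes, and fix their types. The other buyers' types can be revealed one at a time, in an adaptive order, so that each buyer receives one of two labels before its type is revealed.

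- *Closed:* as a low type, it gets at most $\beta h$ useful channels.
- *Open:* one of the two regular types gives it utility at least $2h$.

The label depends only on the types revealed earlier. Its statement holds for every assignment of non-probe types to the other unrevealed buyers.

**Proof:** Simulate the game. If the mover's type is known, take its truthful action. If the mover is unrevealed and its three possible types agree, take their common action. Otherwise reveal its type. When the game ends, reveal the remaining buyers in index order. At all times, every profile consistent with the revealed types reaches the current node.

Just before revealing $i$, label it closed if the first statement holds. Otherwise there is a consistent profile in which $i$ is low and gets $q>\beta h$ useful channels. It pays at most $(V+1)q$ there. That outcome gives either regular type utility at least $(b-1)q\ge2h$.

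If the game has ended, this is the outcome for all consistent profiles. If not, some regular type acts differently from the low type at the current node. By OSP, that regular type gets utility at least $2h$ in every consistent profile. □

**Lemma 4:** Fix the types of all traders other than buyer $i$. Suppose that some regular type gives $i$ utility at least $2h$. Then there is $d\in\mathcal D$ such that $i$ gets at least $d/2$ useful channels as probe $d$.

**Proof:** For each type in the table, record the pair $(j,t)$, where $j$ is the number of channels that $i$ receives, capped at $2h$, and $t$ is its payment. Choose a pair maximizing

$$(V+b)j-t-\sqrt{hj}.$$

The maximum is at least $2h-\sqrt2h>0$. As $t\ge0$, we have $j\ge1$. Take $d\in\mathcal D$ with $j\le d<2j$.

Suppose that probe $d$ obtains $(j',t')$ with $j'<j$. By maximality, switching to the type that obtains $(j,t)$ raises its utility by at least

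$$\sqrt{hj}-\sqrt{hj'}-\xi_d(j-j')=(j-j')\Big(\frac{\sqrt h}{\sqrt j+\sqrt{j'}}-\xi_d\Big)>0 .$$

This contradicts truthfulness. □

**Proof of Theorem 6:** Let $\mathcal A$ be the event that, in every cell, the regular and low buyers together demand at least $k$ channels. Their expected demand is $h(\mu+2g)$. Hoeffding's inequality gives $\Pr[\text{not }\mathcal A]\le Ze^{-2\ell}\le e^{-2\ell_0}$.

Call a buyer unit's value minus $V$ its *premium*. The contribution of a channel to the efficiency is at most the total premium of its useful uses. Equality holds if it is useful in every cell. Otherwise the contribution is also at most $bZ-V<0$.

On $\mathcal A$, the $k$ highest premiums of each cell lie in $[1,b]$, and serving exactly these units is optimal. It is also optimal for (1), since $y_z\le y_0\le k$ bounds the value of any solution by its total premium. Thus the thickness is $k$ and $0<\mathrm{OPT}=W\le2bZnh$.

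On $\mathcal A$, the loss $\mathrm{OPT}-\mathrm{ALG}$ therefore has two lower bounds.

- **(A)** If some cell gets at most $k-m$ useful channels, the loss is at least $Zm$.
- **(B)** The loss is at least the sum of $\xi_d$ over all useful channels given to probes $d$ in cells whose regular demand is at least $k$.

Reveal the probes, and then apply Lemma 3. In each cell, call the last $\beta n$ revealed non-probe buyers the *tail*, and the other non-probe buyers the *head*. Call the cell *selected* if both of the following hold:

- its head has fewer than $\beta n$ open buyers;
- its head's regular demand plus the expected regular demand of a tail is at most $h(\mu+10\sqrt n)$.

A cell with fewer than $\beta n$ non-probe buyers is not selected; this has probability $o(1)$. Let $\nu$ be the number of selected cells. We show in two cases that

$$\mathbb E[(\mathrm{OPT}-\mathrm{ALG})\mathbf 1_{\mathcal A}]\ge cZgh.\tag{9}$$

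CASE 1: $\mathbb E\nu\ge Z/2$. Call a tail *short* if its regular demand is at least $h\sqrt\beta\,g/2$ below its mean. The variance of a non-probe buyer's regular demand tends to $h^2/4$. By the central limit theorem, the probability $\varphi$ of a short tail tends to $\Pr[\mathcal N(0,1)\ge\sqrt\ell]>e^{-\ell}$. So $\varphi Z\ge e^{-\ell_0}$ for large $n$.

Selection is decided before any of the cell's tail is revealed. We may therefore generate the selected cells' tails from a sequence of independent blocks, handed out in the order of selection. Whether block $a$ is handed out does not depend on its contents.

Let $\psi$ be the probability that some selected cell has a short tail. Splitting by the first short block gives

$$\psi=\varphi\sum_{a\ge1}\Pr[\nu\ge a,\text{ and no block before }a\text{ is short}]\ge\varphi(\mathbb E\nu-Z\psi).$$

Hence $\psi\ge\frac12\varphi Z/(1+\varphi Z)\ge e^{-\ell_0}/4$.

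By Chebyshev's inequality, with probability $1-o(1)$ every cell has all of the following properties.

- Its probes demand at most $8\beta gh$ channels. Here we use $\sum_{d\in\mathcal D}\sqrt{hd}<7h$.
- It has at most $3g$ low buyers.
- Its tail has at most $3\beta g$ low buyers.
- Its first $\beta n$ open buyers, or all of them if there are fewer, include at most $3\beta g$ low buyers. Here we use that a label is fixed before the type is drawn.

A closed low buyer gets at most $\beta h$ useful channels. So in a selected cell with these properties, the probes and low buyers get at most $(8+3+3+3)\beta gh$ useful channels in total. If its tail is short, the whole cell gets at most

$$h\big(\mu+10\sqrt n-\sqrt\beta\,g/2+17\beta g\big)\le k+21h\sqrt n-33\beta gh\le k-\beta gh .$$

We used $\sqrt\beta/2=50\beta$ and $\beta g\ge\sqrt n$. This shortage and $\mathcal A$ occur together with probability at least $\psi-e^{-2\ell_0}-o(1)\ge e^{-\ell_0}/8$. Now (A) gives (9).

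CASE 2: $\mathbb E\nu<Z/2$. Call a cell *typical* if it has at least $\beta n$ non-probe buyers, and the regular demands of the cell and of its tail are each within $5h\sqrt n$ of their means. By Chebyshev's inequality, a cell is typical with probability at least $0.9$ for large $n$.

A typical cell satisfies the second condition for selection. So if it is not selected, it has at least $\beta n$ open buyers. Its regular demand also remains at least $k$ after any one buyer is removed.

For a buyer $i$, let $E_i$ be the event that:

- some regular type would give $i$ utility at least $2h$ against the others' types;
- the other regular buyers of its cell demand at least $k$ channels;
- every other cell satisfies the condition in $\mathcal A$.

On $\mathcal A$, this event holds for every open buyer of a typical unselected cell. Hence

$$\sum_i\Pr[E_i]\ge\beta nZ\big(\tfrac12-0.1-e^{-2\ell_0}\big)\ge\beta nZ/4 .$$

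The event $E_i$ implies $\mathcal A$ and depends only on the others' types. Given such types, let $d$ be as in Lemma 4. Buyer $i$ is probe $d$ with probability $\beta(g/n)\sqrt{h/d}$. It then contributes at least $\xi_dd/2=\sqrt{hd}/4$ to (B).

The product of these two quantities is $\beta gh/(4n)$, whatever $d$ is. Summing over $i$ gives an expected loss on $\mathcal A$ of at least $\beta^2Zgh/16$. This proves (9).

Divide (9) by the bound $2bZnh$ on $\mathrm{OPT}$. The expectation of the relative loss times $\mathbf 1_{\mathcal A}$ is at least

$$c\,g/n=c\sqrt{\ell/n}\ge c\sqrt{h\ell/k}.$$

The required size of $n$ does not depend on the game, so we may average over the games of a randomized auction. Some profile in $\mathcal A$ then has at least this expected relative loss. Since $h\ge D/3$ and $\ell\ge\ln(2Z)$, the theorem follows. □

## V. RELATED WORKS

McAfee [3] introduced trade reduction for single-unit traders. TRUST [2] adapted it to spatial reuse, and True-MCSA [1] added multi-channel requests. Collusion in single-sided spectrum auctions was studied in [18]. Goldberg and Hartline [17] showed that exact resistance to side payments essentially forces posted prices.

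The closest earlier auction is MUDA [4], from which we take fixed-price trading with random queues. Its two random halves set prices for each other, whereas our information flows in one direction. MIDA [5] extends it to several substitute goods without reuse. Its error bound is exponential in the number of goods and depends on the ratio of the market sizes or on the range of the gains. Loertscher and Mezzetti [10] give a dominant-strategy clock auction for multi-unit traders, which is asymptotically efficient under statistical assumptions.

For single-unit traders, Dütting, Talgam-Cohen and Roughgarden [9] construct weakly group strategy-proof double auctions. Gonen and Segal-Halevi [7] give obviously truthful, exactly balanced auctions with one recipe of trader categories, and [8] allows structured families of recipes. Our patterns play the role of these recipes.

Kleinberg [11] used doubling to obtain the optimal loss $\Theta(1/\sqrt k)$ for the multiple-choice secretary problem. Agrawal, Wang and Ye [12] learn dual prices on doubling samples, and prove a lower bound logarithmic in the number of resources. Feldman and Gonen [13] use observation followed by pricing in online multi-sided markets. In these models the online order is imposed. Theorem 6 allows the auction to choose its order adaptively and to revisit traders.

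For single-sided multi-unit auctions with decreasing marginal values, OSP mechanisms achieve a logarithmic approximation deterministically [16] and a constant approximation with randomization [15]. Lemma 3 examines the first node at which types act differently, a method used by Ron [14] and by Ron and Schoepflin [15].

## VI. CONCLUSIONS AND FUTURE WORKS

Obvious-MCSA combines multi-channel trade and spatial reuse with obvious strategy-proofness, individual rationality and exact budget balance. In thick cellular markets with $D\ge2$, its relative loss $O(\sqrt{D\ln(2Z)/k})$ has the best possible worst-case order among OSP, individually rational auctions that never pay buyers.

Several questions remain. Our lower bound uses OSP, and we do not know whether weak group strategy-proofness alone permits a smaller loss. Our planning rules range over all patterns, and we make no claim of running time polynomial in $Z$. Finally, the requests for contiguous channels or for an exact number of channels mentioned in [1] lie outside our model.

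## REFERENCES

[1] Z. Chen, H. Huang, and L. Huang. True-MCSA: A framework for truthful double multi-channel spectrum auctions. arXiv:1208.0407, 2012.

[2] X. Zhou and H. Zheng. TRUST: A general framework for truthful double spectrum auctions. Proc. of INFOCOM, 2009.

[3] R. P. McAfee. A dominant strategy double auction. Journal of Economic Theory, 56(2):434–450, 1992.

[4] E. Segal-Halevi, A. Hassidim, and Y. Aumann. MUDA: A truthful multi-unit double-auction mechanism. Proc. of AAAI, 2018. arXiv:1712.06848.

[5] E. Segal-Halevi, A. Hassidim, and Y. Aumann. Double auctions in markets for multiple kinds of goods. Proc. of IJCAI, 2018. arXiv:1604.06210.

[6] S. Li. Obviously strategy-proof mechanisms. American Economic Review, 107:3257–3287, 2017.

[7] R. Gonen and E. Segal-Halevi. Strongly budget balanced auctions for multi-sided markets. Proc. of AAAI, 2020. arXiv:1911.08094.

[8] D. Gilor, R. Gonen, and E. Segal-Halevi. Ascending-price mechanism for general multi-sided markets. Artificial Intelligence, 2023.

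[9] P. Dütting, I. Talgam-Cohen, and T. Roughgarden. Modularity and greed in double auctions. Games and Economic Behavior, 2017.

[10] S. Loertscher and C. Mezzetti. A dominant strategy double clock auction with estimation-based tâtonnement. Theoretical Economics, 16:943–978, 2021.

[11] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. Proc. of SODA, 2005.

[12] S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. Operations Research, 62(4), 2014.

[13] M. Feldman and R. Gonen. Online truthful mechanisms for multi-sided markets. arXiv:1604.04859, 2016.

[14] S. Ron. Impossibilities for obviously strategy-proof mechanisms. Proc. of SODA, 2024. arXiv:2311.02589.

[15] S. Ron and D. Schoepflin. On the power of randomization for obviously strategy-proof mechanisms. arXiv:2502.11148, 2025.

[16] V. Gkatzelis, E. Markakis, and T. Roughgarden. Deferred-acceptance auctions for multiple levels of service. Proc. of EC, 2017.

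[17] A. V. Goldberg and J. D. Hartline. Collusion-resistant mechanisms for single-parameter agents. Proc. of SODA, 2005.

[18] X. Zhou, A. Sala, and H. Zheng. Tackling bidder collusion in dynamic spectrum auctions (extended). UCSB Technical Report 2009-13.

[19] S. Boucheron, G. Lugosi, and P. Massart. Concentration Inequalities. Oxford University Press, 2013.
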